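\documentclass[letterpaper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem,cite,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\hg}{\hat g}
\newcommand{\bG}{\bar G}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Optimal Convergence Rate\\ of Distributed Block Methods over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsmooth, strongly convex stochastic optimization is studied over networks in which each agent, at each round, evaluates one block of a subgradient and broadcasts a message of the size of one block. For every strongly connected directed graph and all agent-dependent Lipschitz and noise constants, the minimax cost error is determined up to an absolute factor, for long horizons and large dimension. It is given by an explicit convex program in the directed distances of the graph. The lower bound holds for all randomized algorithms, even with messages of unlimited size. The matching algorithm uses one-block messages, so block communication costs only a constant factor. Methods that exchange blocks in the usual way, including the Distributed Block Proximal Method, are shown to be slower by a factor that grows with the number of blocks.
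\end{abstract}

\section{Introduction}
We consider $N$ agents that minimize the average of their nonsmooth convex costs when the decision variable is too large to be handled at once. The variable is cut into $B$ blocks. In one round, an agent evaluates one block of a stochastic subgradient and broadcasts as many numbers as fit in one block. This is the setting of the Distributed Block Proximal Method of Farina and Notarstefano~\cite{FN1,FN2}, which builds on~\cite{DL}; other block-wise distributed schemes appear in~\cite{NSSN,YYK}. For strongly convex costs, \cite{FN1} gives a linear decay to an error proportional to the stepsize, and argues that updating after each block is better than waiting for a whole vector. This leaves open how fast a block method can be, how much is lost because messages are short, and which feature of the network sets the speed.

The contribution of this paper is to answer these questions. Let $m$ be the strong convexity constant. We prove that the best worst-case cost error after $T$ rounds is
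\[
\Theta\Big(\frac{\Gamma}{mT}\Big),
\]
where $\Gamma$ is defined by the convex program~\eqref{eq:Gamma} and the hidden constants are absolute. The upper bound (Theorem~\ref{thm:upper}) uses one-block messages, while the lower bound (Theorem~\ref{thm:lower}) allows arbitrary ones. Both hold on every strongly connected directed graph, once $T$ exceeds a polynomial threshold and the blocks are large enough.

For exact subgradients of norm at most $G$ and $N=2B$ agents, $\Gamma/G^2$ has order $1$ on the complete graph, $B^{1/3}$ on a two-dimensional torus and $\sqrt B$ on a ring. It is $O(\sqrt B)$ on every undirected graph, but it has order $B$ on some directed graphs. The method of~\cite{FN1} pays a factor of order at least $B$ on every graph of bounded degree (Proposition~\ref{prop:span}).

For smooth strongly convex costs, the network disappears from the leading term of the error~\cite{POP}. The same holds for nonsmooth costs with exact, full subgradients~\cite{Scaman,LLZ}. With blocks or noise, two general guarantees are available. Let $\beta G^2$ be the second moment of a rescaled block sample. Communication sliding~\cite{LLZ} gives the coefficient $\beta G^2$, with no gain from parallelism. Network-wide minibatching gives $(D+\beta/N)G^2$ for diameter $D$, with full-vector messages. On a ring with $N=\beta$, both exceed $\Gamma$ by a factor of order $\sqrt\beta$.

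The closest work is that of Tyurin and Richt\'arik~\cite{TR}. When all agents have the same cost and send full vectors, they form batches around the best pivot agent, and the factor $\sqrt\beta$ on a line already appears there. Their lower bounds, and those of~\cite{Tyurin} under bandwidth limits, concern smooth nonconvex problems and zero-respecting methods. For nonsmooth costs, \cite{SafeEF} shows that compression slows down the leading term of zero-respecting methods. To our knowledge, no earlier result identifies the rate for heterogeneous nonsmooth costs with block or noisy oracles on a given graph, with or without a limit on messages.

The algorithm uses several known ideas: averaging with delays set by graph distances~\cite{Relay}, querying at running averages~\cite{NS,Cutkosky}, restarts~\cite{HK}, and subtractive dithering~\cite{Schuchman}. The use of quantization error as randomized smoothing~\cite{DBW} was proposed in~\cite{Hegazy}. The lower bound starts from Nemirovski's function~\cite{Nem}, its randomized versions~\cite{Woodworth,DG}, and oracles that reveal new directions only at random~\cite{Arjevani}. The new elements are the program~\eqref{eq:Gamma} and the weights given by its dual, a way to form query points from a few coordinates of each sample, and a hard instance in which agents advance on different time scales.

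\section{Set-up and preliminaries}
\subsection{Notation, definitions and preliminary results}
Let $n=Bb$ and split the identity matrix as $[U_1,\dots,U_B]$ with $U_\ell\in\R^{n\times b}$, so that $U_\ell^\top x$ is block $\ell$ of $x\in\R^n$. The norm $\|\cdot\|$ is Euclidean and $a_+=\max\{a,0\}$. We write $[x]=\lfloor x+1/2\rfloor$ and $\{x\}=x-[x]$, coordinate by coordinate. We use three standard facts: shift invariance on the torus, and the inequalities of Chernoff and Hoeffding.

\begin{lemma}\label{lem:basic}
\hspace{1ex}
\begin{enumerate}[label=(\roman*)]
\item If $u$ is uniform on $[-\frac12,\frac12)^n$, then so is $\{u+a\}$ for every fixed $a$.
\item A binomial variable with mean at most $q/2$ exceeds $q$ with probability at most $e^{-q/6}$.
\item If $e\in\R^{n_0}$ has independent uniform entries $\pm n_0^{-1/2}$, then $P(|\langle e,y\rangle|>a\|y\|)\le2\exp(-n_0a^2/2)$ for every fixed $y$ and $a>0$.
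\end{enumerate}
\end{lemma}

\subsection{Distributed stochastic optimization set-up}
The agents have to solve
\begin{equation}\label{eq:problem}
\min_{x\in X}\ f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}

\begin{assumption}[Problem structure]\label{as:problem}
\hspace{1ex}
\begin{enumerate}[label=(\Alph*)]
\item The set $X\subseteq\R^n$ is nonempty, closed and convex.
\item Each $f_i:\R^n\to\R$ is convex, and $f$ is $m$-strongly convex on $X$, with $m>0$.
\item Agent $i$ has a measurable oracle $g_i(x;\xi_i)$ whose mean $\gs_i(x)$ belongs to $\partial f_i(x)$. For all $x\in\R^n$,
$\|\gs_i(x)\|\le G_i$ and $\E\|g_i(x;\xi_i)\|^2\le\bG_i$, where $G_i>0$ and $\bG_i\ge G_i^2$.
\end{enumerate}
\end{assumption}

Define
\[
G\triangleq\frac1N\sum_iG_i,\qquad \beta_i\triangleq\frac{B\bG_i}{G_i^2},\qquad\beta\triangleq\max_i\beta_i .
\]
Let $x^\star$ solve~\eqref{eq:problem} and let $f^\star=f(x^\star)$. On $X$ we have $\frac m2\|x-x^\star\|^2\le f(x)-f^\star\le G\|x-x^\star\|$. Therefore
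\begin{equation}\label{eq:range}
f(x)-f^\star\le2G^2/m\qquad\text{for all }x\in X.
\end{equation}

\begin{assumption}[Communication structure]\label{as:comm}
\hspace{1ex}
\begin{enumerate}[label=(\Alph*)]
\item The agents are the nodes of a strongly connected directed graph. They know the graph, $X$, $T$ and the constants above, and they share a random seed.
\item In each round $t=1,\dots,T$, agent $i$ chooses $y\in\R^n$ and a block $\ell$, and receives $U_\ell^\top g_i(y;\xi_i)$ for a fresh independent sample $\xi_i$. It then broadcasts one message, which its out-neighbors can use from the next round on.
\end{enumerate}
\end{assumption}

An \emph{algorithm} is any measurable, possibly randomized, rule of this kind that returns a point $\hat x\in X$. It is a \emph{block algorithm} if each message has at most $b$ numbers. Our algorithm does not exploit infinite precision to pack information. It sends only indices, norms of samples, and coordinates of fixed linear combinations of samples.

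Let $\dist(i,j)$ be the length of a shortest directed path from $i$ to $j$, and set $d_{ij}\triangleq\dist(i,j)+1$. Then $1\le d_{ij}\le N$ and
\begin{equation}\label{eq:triangle}
d_{ii'}+d_{i'j}\ge d_{ij}+1\qquad\text{for all }i,i',j.
\end{equation}

\subsection{The network constant}
Define $\Gamma$ by the convex program
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\sqrt\Gamma\ \triangleq\ \max_{\tau\in\R_+^N,\ \psi\in\R^N}\quad&\frac1N\sum_{i=1}^NG_i\sqrt{\tau_i}\\
\text{subject to}\quad&\sum_{i=1}^N\frac{(\tau_i+\psi_i-\psi_j-d_{ij})_+}{\beta_i}\le1\quad\text{for all }j,\\
&\psi_i-\psi_j\le d_{ij}\quad\text{for all }i,j.
\end{aligned}
\end{equation}
Informally, a sample of agent $i$ is worth $1/\beta_i$ of a full subgradient and stays fresh for $\tau_i$ rounds, and $\psi_i$ shifts the clock of agent $i$. The first constraint says that no agent sees more than one full subgradient's worth of fresh samples.

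We normalize $\min_i\psi_i=0$. Feasible points then satisfy $\psi_i\le N$ and $\tau_i\le\beta_i+1$, so the maximum is attained. The point $(\tau,\psi)=(\mathbf1,0)$ is feasible, so $\Gamma\ge G^2$. A maximizer will define the hard instance. The dual solution gives the weights of the algorithm.

\begin{lemma}\label{lem:weights}
There are $F_{ij},a_{ij}\ge0$, with $a_{ij}=0$ whenever $F_{ij}=0$, such that
\begin{gather}
r_j\triangleq\sum_iF_{ij}=\sum_iF_{ji}>0,\qquad\sum_{i,j}d_{ij}F_{ij}=1,\qquad\sum_ja_{ij}=\frac1N,\label{eq:flow}\\
\sum_{i,j}\frac{a_{ij}^2G_i^2}{F_{ij}}\le\Gamma,\qquad
\sum_{i,j}\frac{a_{ij}^2\beta_iG_i^2}{r_j}\le\Gamma,\qquad
\sum_i\frac{G_i^2}{N^2r_i}\le\Gamma.\label{eq:cost}
\end{gather}
Here and below, terms of the form $0/0$ are omitted.
\end{lemma}
\begin{proof}
Let $(\tau^\star,\psi^\star)$ be a maximizer. Every $\tau_i^\star$ is positive. Otherwise, a step of size $s$ towards $(\mathbf1,0)$ would gain order $\sqrt s$ and lose $O(s)$. By first-order optimality, the same point maximizes $\sum_ic_i\tau_i$, where $c_i=G_i/(N\sqrt{\tau_i^\star})$, and the value is $\sqrt\Gamma$. The inactive constraints $\tau\ge0$ can be dropped. What remains is a linear program with constraints
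\[
\tau_i+\psi_i-\psi_j-\sigma_{ij}\le d_{ij},\qquad\psi_i-\psi_j\le d_{ij},\qquad\sum_i\sigma_{ij}/\beta_i\le1,\qquad\sigma_{ij}\ge0.
\]
Linear programming duality gives multipliers $P_{ij},P'_{ij},\nu_j\ge0$ for the first three groups. The matrix $P+P'$ has equal row and column sums at each node, and
\[
\sum_jP_{ij}=c_i,\qquad\beta_iP_{ij}\le\nu_j,\qquad\sum_{i,j}d_{ij}(P_{ij}+P'_{ij})+\sum_j\nu_j=\sqrt\Gamma.
\]
Set $F=(P+P'+\operatorname{diag}\nu)/\sqrt\Gamma$ and $a_{ij}=P_{ij}/(Nc_i)$. Since $d_{jj}=1$, \eqref{eq:flow} holds. Moreover,
\[
\sum_{i,j}\frac{a_{ij}^2G_i^2}{P_{ij}}=\sum_i\frac{G_i^2}{N^2c_i}=\sqrt\Gamma.
\]
The first two bounds in~\eqref{eq:cost} follow from $F_{ij}\ge P_{ij}/\sqrt\Gamma$ and $r_j\ge\beta_iP_{ij}/\sqrt\Gamma$. The third follows from the first, because $1/N^2\le r_i\sum_ja_{ij}^2/F_{ij}$ by Cauchy--Schwarz.
\end{proof}

\section{Dithered Block Relay Method}
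Assume $b\ge8N$ and set
\[
H=6NB,\qquad q=\Big\lfloor\frac b{4N}\Big\rfloor\ge\frac b{8N},\qquad\epsilon=\frac1{32NH},\qquad T_0=\lceil2^{11}N^3B\beta\rceil H^5 .
\]
A run has $K$ epochs. Epoch $k$ consists of $H$ sampling rounds, indexed by $t\in I_k=\{(k-1)H+1,\dots,kH\}$, followed by $H$ synchronization rounds, which are not indexed. A run with $S=KH$ sampling steps thus takes $2S$ rounds.

Within an epoch, samples pass through a linear filter. Given vector or scalar inputs $p_i(t)$, $t\in I_k$, define $\delta=\DD[p]$ and its partial sums $\mS[p]$ by
\begin{equation}\label{eq:filter}
r_j\delta_j(t)=\sum_i\big(F_{ij}\,\delta_i(t-d_{ij})+a_{ij}\,p_i(t-d_{ij})\big),\qquad
\mS[p]_j(t)=\sum_{s\in I_k,\ s\le t}\delta_j(s),
\end{equation}
where $\delta$ and $p$ are taken as zero before the epoch starts. By~\eqref{eq:triangle}, both $\DD[p]_j(t)$ and $\mS[p]_j(t)$ are combinations of the inputs $p_i(s)$ with $s\le t-d_{ij}$. The coefficients are nonnegative and known in advance.

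The method is given in Algorithm~\ref{alg:main}. The \emph{dithers} $u(t)$ are independent, uniform on $[-\frac12,\frac12)^n$, and drawn from the common seed. The \emph{light part} $\hg^{\rm lt}_i(t)$ of a sample $\hg_i(t)$ is obtained by zeroing its $q$ entries of largest modulus. For a stepsize $\alpha>0$, let
\[
\chi_i(v)=\sqrt{\|v\|^2+\rho_i^2},\qquad\rho_i=\frac{\alpha SG_i}{Nr_i}.
\]

\begin{algorithm}[ht]
\small
\caption{Dithered Block Relay Method (one run)}\label{alg:main}
\begin{algorithmic}
\State \textbf{Initialization:} a common $x^0\in X$; $z_i(0)=0$ and $R_i(0)=0$ for all $i$
\For{$k=1,\dots,K$}
\State \textsc{Compute} $\hat z_i^k=z_i((k-1)H)+Hx^{k-1}$ for all $i$, and
\[
\bar z^k=\arg\min_{z\in kH\cdot X}\sum_iG_i\chi_i(\hat z_i^k-z),\qquad\lambda_i^k=G_i\nabla\chi_i(\hat z_i^k-\bar z^k)
\]
\For{$t\in I_k$ and each agent $j$}
\State \textsc{Form} the query point $y_j(t)$ defined by (with $0/0=0$)
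\begin{align*}
w_j(t)&=x^{k-1}-\alpha\DD[\hg+\lambda^k]_j(t),& z_j(t)&=z_j(t-1)+w_j(t),\\
\eta_j(t)&=\alpha\mS[\hg^{\rm lt}]_j(t),& R_j(t)&=\max\Big(R_j(t-1),\ \frac{\alpha}{\epsilon\sqrt q}\,\mS[\|\hg\|]_j(t)\Big),\\
\zeta_j(t)&=\{u(t)+\eta_j(t)/R_j(t)\},& y_j(t)&=\big(z_j(t)+R_j(t)\zeta_j(t)\big)/t
\end{align*}
\State \textsc{Pick} $\ell=\ell_j(t)$ uniformly and independently, and set $\hg_j(t)=B\,U_\ell U_\ell^\top g_j(y_j(t);\xi_j(t))$
\State \textsc{Broadcast} the digests described in Lemma~\ref{lem:implement}
\EndFor
\State \textsc{Synchronize} $z_1(kH),\dots,z_N(kH)$ and $x^k=x^{k-1}-\frac\alpha N\sum_i\sum_{t\in I_k}(\hg_i(t)+\lambda_i^k)$
\EndFor
\State \textbf{Output:} $\hat x=\bar z^K/S\in X$
\end{algorithmic}
\end{algorithm}

The filter lets each agent react to a sample soon after it arrives. The vectors $\lambda_i^k$ pull the running averages $z_i(t)/t$ towards a common feasible point. During an epoch, agent $j$ does not know $w_j(t)$ or $z_j(t)$. The purpose of the dither is that it can still compute $y_j(t)$ exactly.

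Let $J_k$ be the set of coordinates $l$ such that $|u_l(t)|\ge\frac12-\epsilon$ for some $t\in I_k$. All agents know $J_k$ in advance. We say that epoch $k$ \emph{overflows} if some block contains more than $q$ elements of $J_k$.

\begin{lemma}\label{lem:implement}
If no epoch overflows, Algorithm~\ref{alg:main} can be executed with messages of at most $b$ numbers. If $b\ge96N\ln T$, the probability that some epoch completed within $T$ rounds overflows is at most $1/T$.
\end{lemma}
\begin{proof}
The \emph{digest} of a sample consists of its block index, its norm, its $q$ largest entries with their indices, and its entries on the part of $J_k$ in its block. This is at most $3q+2\le4q$ numbers. Agent $j$ broadcasts the digest of $\hg_i(s)$ at step $s+\dist(i,j)$, if that step is in the same epoch. Each message then has at most $4Nq\le b$ numbers. At step $t$, agent $j$ holds all digests of the epoch with $s\le t-d_{ij}$.

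Hence agent $j$ can compute $R_j(t)$ and the entries of $\eta_j(t)$ on $J_k$. It can also compute $z_j(t)+\eta_j(t)$, in which the light parts of the current epoch cancel. Now
\[
t\,y_j(t)=\big(z_j(t)+\eta_j(t)\big)+R_j(t)\Big(u(t)-\big[u(t)+\eta_j(t)/R_j(t)\big]\Big).
\]
Since $\|\hg_i^{\rm lt}(s)\|_\infty\le\|\hg_i(s)\|/\sqrt q$ and the filter has nonnegative coefficients, $\|\eta_j(t)\|_\infty\le\epsilon R_j(t)$. The rounded vector is therefore zero outside $J_k$, and agent $j$ can compute $y_j(t)$.

Each of the $N+1$ vectors to be synchronized is a commonly known vector plus a sum of $N$ private vectors, one per agent. These sums are accumulated block by block along a tree directed towards agent~1, and then sent out along a tree directed away from it. With pipelining, this takes at most $2((N+1)B+N)\le H$ rounds.

Finally, the number of elements of $J_k$ in a block is binomial with mean at most $2\epsilon Hb=b/(16N)\le q/2$. There are at most $T$ pairs of an epoch and a block. By Lemma~\ref{lem:basic}(ii), an overflow has probability at most $Te^{-b/(48N)}\le1/T$.
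\end{proof}

\section{Algorithm analysis and convergence rate}
The recursions of Algorithm~\ref{alg:main} are defined whether or not an epoch overflows. We analyze them without conditioning, and account for overflows in Theorem~\ref{thm:upper}. For $t\in I_k$, write
\[
p_i(t)=\hg_i(t)+\lambda_i^k,\qquad\bar p_i(t)=\gs_i(y_i(t))+\lambda_i^k .
\]
Given the past and $u(t)$, the vector $p_i(t)$ has mean $\bar p_i(t)$, and $\hg_i(t)$ has second moment at most $B\bG_i=\beta_iG_i^2$. Since $\|\lambda_i^k\|\le G_i$, we have $\|\bar p_i(t)\|\le2G_i$ and $\E\|p_i(t)\|^2\le4\beta G_i^2$.

We first bound the disagreement among the running averages. We then bound their costs and add the two estimates.

\subsection{Reaching consensus}
The next lemma limits how far the filter can move in one epoch.

\begin{lemma}\label{lem:gain}
If inputs $v_i(t)$, $t\in I_k$, satisfy $\E\|v_i(t)\|^2\le cG_i^2$, then $\sum_jr_j\E\|\mS[v]_j(kH)\|^2\le cH^4\Gamma$.
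\end{lemma}
\begin{proof}
Let $\|\delta\|_r^2=\sum_{t\in I_k}\sum_jr_j\|\delta_j(t)\|^2$, and write~\eqref{eq:filter} as $\delta=\mathcal W\delta+\mathcal Av$. By Jensen's inequality and~\eqref{eq:flow}, $\mathcal W$ is nonexpansive in this norm. All delays are positive, so $\mathcal W^H=0$ and $\|\delta\|_r\le H\|\mathcal Av\|_r$. By Cauchy--Schwarz and~\eqref{eq:cost},
\[
\E\|\mathcal Av\|_r^2\le\sum_{t\in I_k}\sum_{i,j}\frac{a_{ij}^2}{F_{ij}}\E\|v_i(t)\|^2\le cH\Gamma.
\]
The claim follows from $\sum_jr_j\|\mS[v]_j(kH)\|^2\le H\|\delta\|_r^2$.
\end{proof}

\begin{lemma}\label{lem:consensus}
If $S\ge T_0$, then
\[
\frac1N\sum_iG_i\E\|z_i(S)-\bar z^K\|\le\frac1N\sum_{k,i}\sum_{t\in I_k}\E\langle\lambda_i^k,w_i(t)-x^\star\rangle+\frac32\alpha S\Gamma.
\]
\end{lemma}
\begin{proof}
Set $\bar z^0=0$ and $o_i^k=z_i(kH)-\bar z^k$. The function $\chi_i$ is convex and its gradient is $1/\rho_i$-Lipschitz. Applying both properties at the point $\hat z_i^k-\bar z^k$ gives
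\begin{equation}\label{eq:pen}
G_i\chi_i(o_i^k)\le G_i\chi_i(o_i^{k-1})+\langle\lambda_i^k,o_i^k-o_i^{k-1}\rangle+\frac{G_i}{2\rho_i}\|z_i(kH)-\hat z_i^k\|^2 .
\end{equation}
We have
\[
o_i^k-o_i^{k-1}=\sum_{t\in I_k}(w_i(t)-x^\star)+(\bar z^{k-1}+Hx^\star-\bar z^k).
\]
By convexity of $X$, the point $\bar z^{k-1}+Hx^\star$ lies in $kH\cdot X$. The optimality of $\bar z^k$ thus gives $\sum_i\langle\lambda_i^k,\bar z^{k-1}+Hx^\star-\bar z^k\rangle\le0$.

Next, $z_i(kH)-\hat z_i^k=-\alpha\mS[p]_i(kH)$. By Lemma~\ref{lem:gain}, the last term of~\eqref{eq:pen}, averaged over $i$, has expectation
\[
\frac\alpha{2S}\sum_ir_i\E\|\mS[p]_i(kH)\|^2\le\frac{2\alpha\beta H^4\Gamma}S .
\]
Over the $S/H$ epochs these terms add up to at most $2\alpha\beta H^3\Gamma\le\alpha S\Gamma/2$. The initial value is $\frac1N\sum_iG_i\rho_i\le\alpha S\Gamma$, by~\eqref{eq:cost}. Summing~\eqref{eq:pen} over $k$ and using $\|v\|\le\chi_i(v)$ completes the proof.
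\end{proof}

\subsection{Reaching optimality}
The following estimate is the core of the upper bound. It shows that reacting through the filter compensates for updating the common point only once per epoch. No mixing property of $F$ is used.

\begin{lemma}\label{lem:regret}
It holds that
\[
\frac1N\sum_i\sum_{t=1}^S\E\langle\bar p_i(t),w_i(t)-x^\star\rangle\le\frac{\|x^0-x^\star\|^2}{2\alpha}+\frac52\alpha S\Gamma.
\]
\end{lemma}
\begin{proof}
Fix an epoch and relabel its steps as $1,\dots,H$. Set $p=\bar p=0$ outside these steps, and continue the recursion for $\delta=\DD[p]$ up to $H'=H+N$. Let $\omega_i(s)=(\ell_i(s),\xi_i(s))$. By induction and~\eqref{eq:triangle}, the vectors $\delta_j(t)$ and $y_j(t)$ are determined by the earlier epochs, the dithers, and the draws $\omega_i(s)$ with $s\le t-d_{ij}$.

Fix $(j,t)$. Condition on the earlier epochs, the dithers, and all $\omega_i(s)$ with $s<t-d_{ij}$. Because of the extra $1$ in~\eqref{eq:triangle}, this fixes $\delta_i(t-d_{ij})$ and $\bar p_i(t-d_{ij})$ for every $i$. The draws $\omega_i(t-d_{ij})$ remain independent. Hence the errors $(p_i-\bar p_i)(t-d_{ij})$ are conditionally independent and centered. Using Jensen's inequality for the conditional mean, we get
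\[
r_j\E\|\delta_j(t)\|^2\le\sum_iF_{ij}\,\E\Big\|\delta_i(t-d_{ij})+\frac{a_{ij}}{F_{ij}}\bar p_i(t-d_{ij})\Big\|^2+\sum_{i:\ 1\le t-d_{ij}\le H}\frac{a_{ij}^2\beta_iG_i^2}{r_j}.
\]
Expand the squares and sum over $j$ and $t\le H'$. Since $r_i=\sum_jF_{ij}$, the terms $\|\delta_i\|^2$ cancel except at the last steps. By~\eqref{eq:flow}, \eqref{eq:cost} and $\|\bar p_i\|\le2G_i$,
\begin{equation}\label{eq:energy}
\sum_{i,j}F_{ij}\sum_{H'-d_{ij}<t\le H'}\E\|\delta_i(t)\|^2\le\frac2N\sum_i\sum_{t=1}^H\E\langle\bar p_i(t),\delta_i(t)\rangle+4H\Gamma+H\Gamma.
\end{equation}
Summing~\eqref{eq:filter} itself in the same way gives
\[
\sum_{i,j}F_{ij}\sum_{H'-d_{ij}<t\le H'}\delta_i(t)=\frac1N\sum_i\sum_{t=1}^Hp_i(t)=\frac{x^{k-1}-x^k}\alpha.
\]
The weights on the left add up to $\sum_{i,j}d_{ij}F_{ij}=1$. By Jensen's inequality, $\E\|x^k-x^{k-1}\|^2/\alpha^2$ is at most the right side of~\eqref{eq:energy}. Expanding $\|x^k-x^\star\|^2$ and using $w_i(t)=x^{k-1}-\alpha\delta_i(t)$, we obtain
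\[
\E\|x^k-x^\star\|^2\le\E\|x^{k-1}-x^\star\|^2-\frac{2\alpha}N\sum_i\sum_{t=1}^H\E\langle\bar p_i(t),w_i(t)-x^\star\rangle+5\alpha^2H\Gamma.
\]
The claim follows by summing over the epochs.
\end{proof}

We now pass from inner products to costs. The dither is paid for once, through its final size, and not at every step.

\begin{lemma}\label{lem:dither}
If $S\ge T_0$, then
\[
\frac SN\sum_i\E\big[f_i(z_i(S)/S)-f_i(x^\star)\big]\le\frac1N\sum_i\sum_{t=1}^S\E\langle\gs_i(y_i(t)),w_i(t)-x^\star\rangle+\alpha S\Gamma.
\]
\end{lemma}
\begin{proof}
Fix $i$. The quantities $z_i(t)$, $\eta_i(t)$ and $R_i(t)$ are determined by the dithers and draws before step $t$. By Lemma~\ref{lem:basic}(i), $\zeta_i(t)$ is uniform on the cube and independent of that past. For $t\ge2$, it follows that
\[
y'=\frac{z_i(t-1)+R_i(t-1)\zeta_i(t)}{t-1}
\]
has the same law as $y_i(t-1)$. Two subgradient inequalities at $y=y_i(t)$ give
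\begin{align*}
tf_i(y)-(t-1)f_i(y')-f_i(x^\star)&\le\langle\gs_i(y),ty-(t-1)y'-x^\star\rangle\\
&\le\langle\gs_i(y),w_i(t)-x^\star\rangle+\tfrac{\sqrt n}2G_i\big(R_i(t)-R_i(t-1)\big).
\end{align*}
Here we used $\|\zeta_i(t)\|\le\sqrt n/2$ and that $R_i$ is nondecreasing. For $t=1$ the same bound holds without the terms in $y'$. After taking expectations, the sum over $t$ telescopes. Also, $\E f_i(y_i(S))\ge\E f_i(z_i(S)/S)$ by Jensen's inequality.

It remains to bound $\frac{\sqrt n}{2N}\sum_iG_i\E R_i(S)$. Within an epoch, $\mS[\|\hg\|]_i(t)$ is nondecreasing. Hence $R_i(S)^2\le\frac{\alpha^2}{\epsilon^2q}\sum_k\mS[\|\hg\|]_i(kH)^2$. By Cauchy--Schwarz, \eqref{eq:cost}, Lemma~\ref{lem:gain} and $n/q\le8NB$,
\[
\frac{\sqrt n}{2N}\sum_iG_i\E R_i(S)\le\frac{\alpha\sqrt{8NB}}{2\epsilon}\sqrt\Gamma\sqrt{K\beta H^4\Gamma}
=\alpha\Gamma\sqrt{2^{11}N^3B\beta H^5S}\le\alpha S\Gamma.\qedhere
\]
\end{proof}

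\begin{theorem}\label{thm:run}
Let Assumptions~\ref{as:problem} and~\ref{as:comm} hold. For every $\alpha>0$ and every multiple $S\ge T_0$ of $H$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E f(\hat x)-f^\star\le\frac{\|x^0-x^\star\|^2}{2\alpha S}+5\alpha\Gamma.
\]
\end{theorem}
\begin{proof}
Since $f_i$ is $G_i$-Lipschitz, $Sf_i(\hat x)\le Sf_i(z_i(S)/S)+G_i\|z_i(S)-\bar z^K\|$. Average over $i$ and add the bounds of Lemmas~\ref{lem:consensus} and~\ref{lem:dither}. Their inner products add up to the left side of Lemma~\ref{lem:regret}. Dividing by $S$ gives the claim.
\end{proof}

Now start each run from the output of the previous one. If $\Delta$ and $\Delta^+$ are the expected cost errors before and after a run, strong convexity gives
\begin{equation}\label{eq:restart}
\Delta^+\le\frac\Delta{m\alpha S}+5\alpha\Gamma.
\end{equation}
With a constant stepsize $\alpha=4/(mS)$, the error after $k$ runs is thus at most $4^{-k}\Delta+\frac{20}3\alpha\Gamma$. This is linear convergence up to a constant error, as in~\cite{FN1}. Decreasing the stepsize gives the main upper bound.

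\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:problem} and~\ref{as:comm} hold. If $T\ge4T_0\ln T_0$ and $b\ge96N\ln T$, there is a block algorithm after whose $T$ rounds all agents hold a point $\hat x\in X$ with
\[
\E f(\hat x)-f^\star\le\frac{642\,\Gamma}{mT}.
\]
\end{theorem}
\begin{proof}
Use $\alpha=4/(mS)$ in each run, so that~\eqref{eq:restart} reads $\Delta^+\le\Delta/4+20\Gamma/(mS)$. First perform $\lceil\log_4T_0\rceil\le\ln T_0$ runs with $S=T_0$. They take at most $T/2$ rounds. By~\eqref{eq:range} and $G^2\le\Gamma$, they leave an error of at most $(2+80/3)\Gamma/(mT_0)\le40\Gamma/(mT_0)$.

Then perform runs with $S=2T_0,4T_0,\dots$ as long as they fit. By induction, the error after the run with $S$ steps is at most $40\Gamma/(mS)$. Let $S$ belong to the last completed run. The doubling runs up to length $2S$ would take fewer than $8S$ rounds and do not fit, so $S>T/16$. The error is therefore at most $640\Gamma/(mT)$.

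If some epoch overflows, which all agents see from the seed, they return the initial point instead. By Lemma~\ref{lem:implement} and~\eqref{eq:range}, this adds at most $2G^2/(mT)$.
\end{proof}

\begin{remark}
The threshold $T_0=O(N^8B^6\beta)$ does not depend on $b$ or $m$, and we have not tried to optimize it. With unlimited messages, one can drop the dither and take $H=D+1$, where $D$ is the diameter. The same proof then only needs $S\ge4\beta H^3$.
\end{remark}

\begin{remark}
The condition $\sum_ja_{ij}=1/N$ gives all local costs the same weight. Unequal local stepsizes do not, and the bound in~\cite[Theorem~1]{FN1} needs a correction in that case. Take $B=1$, $X=[-1,1]$, costs $(x-1)^2/2$ and $(x+1)^2/2$, weights $1/2$, agents always awake, and Euclidean steps of sizes $\alpha$ and $2\alpha$. An average initialized at $-1/3$ stays there for every $\alpha\le1/2$, although the minimizer is $0$.
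\end{remark}

\section{Optimality of the convergence rate}
We now show that no algorithm does better, whatever the size of its messages. Fix $T\ge N+\beta$ and a maximizer $(\tau,\psi)$ of~\eqref{eq:Gamma} with $\min_i\psi_i=0$.

\subsection{The hard instance}
Let $\theta_i$ be the largest power of two not exceeding $\max(1,\tau_i/2)$. Let $L_i$ be the largest power of two not exceeding $\bG_i/G_i^2$. Then
\begin{equation}\label{eq:dyadic}
\theta_i\ge\tau_i/4,\qquad2\theta_i\le\min(\tau_i+2,\ \beta+1),\qquad BL_i\ge\beta_i/2 .
\end{equation}
Set $L=2\max_iL_i$, $C=BL$, $M=11T$ and $\gamma=1/(2M\sqrt{CM})$.

Divide each block into $L$ \emph{columns}, so that there are $C$ columns in all. Divide each column $c$ into \emph{cells} $(c,k)$ at \emph{levels} $k=1,\dots,M$. Each cell has $n_0=\lfloor b/(LM)\rfloor$ coordinates, and leftover coordinates are unused. Let $e_{c,k}$ be a unit vector supported on cell $(c,k)$, with independent uniform entries $\pm n_0^{-1/2}$.

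Agent $i$ groups the levels into \emph{windows} $(k-\theta_i,k]$, where $k\le M$ is a positive multiple of $\theta_i$. For such $k$, let $v^i_{c,k}=\theta_i^{-1/2}\sum_{k-\theta_i<k'\le k}e_{c,k'}$. Define
\[
\phi_{i,c}(x)=\max_k\big(-\langle v^i_{c,k},x\rangle+\gamma(M-k)\|x\|\big),\qquad
\phi_i(x)=\frac1{\sqrt C}\max_{|A|=C/2}\sum_{c\in A}\phi_{i,c}(x),
\]
where $A$ ranges over sets of columns. Only the columns in the upper half by value count. This will prevent a few columns from advancing on their own. Let $\Omega(x)$ equal $\frac m2\|x\|^2$ for $\|x\|\le\frac G{2m}$, and $\frac G2\|x\|-\frac{G^2}{8m}$ otherwise. Set
\[
f_i=\frac{G_i}2\phi_i+\frac{G_i}G\Omega,\qquad X=\Big\{x:\ \|U_\ell^\top x\|\le\frac G{2m\sqrt B}\ \text{ for all }\ell\Big\}.
\]
On $X$ we have $f=\phi+\frac m2\|\cdot\|^2$, where $\phi=\frac1{2N}\sum_iG_i\phi_i$ is convex and positively homogeneous.

To define the oracle of agent $i$, partition the columns into sets $\mathcal C^i_1,\dots,\mathcal C^i_{L_i}$, each with $L/L_i$ columns in every block. At a point $y$, let $A$ and $(k_c)_{c\in A}$ attain the maxima above. Ties are broken by a fixed rule that picks $k_c=\theta_i$ at $y=0$. For $\xi$ uniform on $\{1,\dots,L_i\}$, let
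\begin{equation}\label{eq:oracle}
g_i(y;\xi)=\frac{G_i}{2\sqrt C}\Big(-L_i\sum_{c\in A\cap\mathcal C^i_\xi}v^i_{c,k_c}+\gamma\sum_{c\in A}(M-k_c)\frac y{\|y\|}\Big)+\frac{G_i}G\nabla\Omega(y),
\end{equation}
with $y/\|y\|=0$ at $y=0$. Its mean is a subgradient of $f_i$ of norm at most $\frac{G_i}2(\sqrt{1/2}+\frac14)+\frac{G_i}2\le G_i$. Its root mean square is at most $\frac{G_i}2(\sqrt{L_i/2}+\frac14)+\frac{G_i}2\le G_i\sqrt{L_i}$. Thus Assumption~\ref{as:problem} holds. When $\bG_i=G_i^2$, the oracle is exact.

The unit vector $x^\circ=(CM)^{-1/2}\sum_{c,k}e_{c,k}$ has blocks of equal norm, and
\begin{equation}\label{eq:value}
\phi_i(x^\circ)\le-\frac12\sqrt{\frac{\theta_i}M}+\frac1{4\sqrt M}\le-\frac14\sqrt{\frac{\theta_i}M}.
\end{equation}
Put $\kappa=-\phi(x^\circ)$. Then $\kappa\ge\frac1{16}\sqrt{\Gamma/M}$ by~\eqref{eq:dyadic}, and $\kappa\le G/2$ because each $\phi_i$ is $1$-Lipschitz. Hence $\kappa x^\circ/m\in X$ and
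\begin{equation}\label{eq:fstar}
f^\star\le-\frac{\kappa^2}{2m}\le-\frac\Gamma{512\,mM}.
\end{equation}

\subsection{Bounding the progress of any algorithm}
A \emph{query} is a pair $Q=(j,t)$ of an agent and a round, and $y_Q$ is its point. Write $(i,s)\prec(j,t)$ if $t-s\ge\max(1,\dist(i,j))$. This relation is transitive, and $y_Q$ depends on the instance only through the answers to queries $Q'\prec Q$. We treat the output as one more query, which follows all the others.

Let $\pi_Q(c)=k_c$ if column $c$ lies in the requested block and in the set $A\cap\mathcal C^j_\xi$ of that query. Let $\pi_Q(c)=0$ otherwise. By~\eqref{eq:dyadic}, $\pi_Q$ is nonzero on at most $L/L_j\le2C/\beta_j$ columns. Let $\Pi_Q(c)=\max_{Q'\prec Q}\pi_{Q'}(c)$, with value $0$ if no query precedes $Q$. A cell $(c,k)$ is \emph{hidden from} $Q$ if $k>\Pi_Q(c)$.

\begin{lemma}\label{lem:hidden}
There is $b_0$, bounded by a fixed polynomial in $N$, $\beta$ and $T$, with the following property. If $b\ge b_0$, then for every algorithm, with probability at least $1/2$,
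\begin{equation}\label{eq:good}
|\langle e_{c,k},y_Q\rangle|\le\frac\gamma{3\sqrt M}\|y_Q\|\qquad\text{for every $Q$ and every cell $(c,k)$ hidden from $Q$.}
\end{equation}
\end{lemma}
\begin{proof}
Condition on the randomness of the algorithm and on all samples $\xi$. The \emph{label} of a query is its block together with $(A,(k_c)_{c\in A})$. There are at most $(B(M+1)^C)^{NT}$ ways to label all queries.

Fix a labeling, and run the algorithm with answers computed from~\eqref{eq:oracle} using these labels, whether or not they are correct. In this run the functions $\Pi_Q$ are fixed. By induction and transitivity, $y_Q$ is a function of the vectors in cells that are not hidden from $Q$. It is therefore independent of the vectors in hidden cells. By Lemma~\ref{lem:basic}(iii), each inequality in~\eqref{eq:good} fails with probability at most $2\exp(-n_0/(72CM^4))$.

The true run coincides with the run for its own labeling. So~\eqref{eq:good} fails with probability at most
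\[
2(NT+1)\,CM\,\big(B(M+1)^C\big)^{NT}\exp\Big(-\frac{n_0}{72CM^4}\Big).
\]
Since $B,L\le C\le2\beta$, this is at most $1/2$ once $b$ exceeds a polynomial in $N$, $\beta$ and $T$.
\end{proof}

Under~\eqref{eq:good}, a window ending at $k$ whose cells in column $c$ are all hidden from $Q$ satisfies
\begin{equation}\label{eq:window}
|\langle v^i_{c,k},y_Q\rangle|\le\tfrac\gamma3\|y_Q\|.
\end{equation}
Give the query $Q=(j,t)$ the clock value $V(Q)=8t+\psi_j$. If $Q'=(i,s)\prec Q$, then $d_{ij}+2\le4(t-s)$. In particular $V(Q')<V(Q)$, because $\psi_i-\psi_j\le d_{ij}$.

\begin{lemma}\label{lem:progress}
Suppose that~\eqref{eq:good} holds. If $Q=(j,t)$ and $\pi_Q(c)>\Pi_Q(c)$, then $\pi_Q(c)\le V(Q)+2\theta_j$.
\end{lemma}
\begin{proof}
We use induction on $t$. For a column $c$ with $\Pi_Q(c)>0$, choose an earliest $Q'=(i,s)\prec Q$ with $\pi_{Q'}(c)=\Pi_Q(c)$, and call it the \emph{source} of $c$. By transitivity, $\pi_{Q'}(c)>\Pi_{Q'}(c)$. The induction hypothesis gives
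\begin{equation}\label{eq:source}
\Pi_Q(c)\le V(Q')+2\theta_i,\qquad\text{and $\Pi_Q(c)$ is a multiple of $\theta_i$.}
\end{equation}

Call a column \emph{ahead} if $\Pi_Q(c)>V(Q)$. By~\eqref{eq:source} and~\eqref{eq:dyadic}, its source satisfies $8(t-s)<\tau_i+2+\psi_i-\psi_j$. Hence
\[
4(t-s)<\tau_i+\psi_i-\psi_j-d_{ij}.
\]
For each $i$, at most $\frac14(\tau_i+\psi_i-\psi_j-d_{ij})_+$ rounds $s<t$ satisfy this. Each such query is the source of at most $2C/\beta_i$ columns. By the first constraint in~\eqref{eq:Gamma}, at most $C/2$ columns are ahead.

Let $k_0$ be the end of the first window of agent $j$ with $k_0-\theta_j\ge V(Q)$. Then $k_0<V(Q)+2\theta_j\le M$. In a column that is not ahead, this window is hidden, so~\eqref{eq:window} gives
\begin{equation}\label{eq:median}
\phi_{j,c}(y_Q)\ge\gamma(M-k_0-\tfrac13)\|y_Q\|.
\end{equation}
There are at least $C/2$ such columns, and $A$ consists of $C/2$ columns of largest value. Thus~\eqref{eq:median} holds for every $c\in A$.

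Now let $c\in A$ have $k_c>V(Q)+2\theta_j$. We must show that $k_c\le\Pi_Q(c)$. The tie-breaking rule gives $y_Q\ne0$, and $k_c\ge k_0+1$. If the window ending at $k_c$ were entirely hidden, \eqref{eq:window} would give $\phi_{j,c}(y_Q)\le\gamma(M-k_0-\frac23)\|y_Q\|$, contradicting~\eqref{eq:median}. Therefore
\[
\Pi_Q(c)>k_c-\theta_j>V(Q)+\theta_j .
\]
Compare this with~\eqref{eq:source}. Since $V(Q')<V(Q)$, the source of $c$ has $2\theta_i>\theta_j$. Both window lengths are powers of two, so $\theta_j$ divides $\theta_i$, and hence it divides $\Pi_Q(c)$. A multiple of $\theta_j$ that exceeds $k_c-\theta_j$ is at least $k_c$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a strongly connected directed graph and constants $B$, $m$, $G_i$, $\bG_i$. Let $T\ge N+\beta$ and $b\ge b_0$. For every algorithm as in Assumption~\ref{as:comm}, with messages of any size, there is a problem satisfying Assumption~\ref{as:problem} on which
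\[
\E f(\hat x)-f^\star\ge\frac\Gamma{12000\,mT}.
\]
\end{theorem}
\begin{proof}
Suppose that~\eqref{eq:good} holds. By Lemma~\ref{lem:progress} and induction, every $\pi_Q(c)$ is at most $8T+N+\beta+1$. So each agent has a window that is hidden from the output in all columns and ends at some $k<8T+N+2\beta+2\le M$. By~\eqref{eq:window}, $\phi_{i,c}(\hat x)\ge0$ for all $i$ and $c$, and so $f(\hat x)\ge0$.

By Lemma~\ref{lem:hidden} and~\eqref{eq:fstar}, the expected error over the random instance is at least $\Gamma/(1024\cdot11\,mT)$. Some fixed choice of the vectors $e_{c,k}$ attains this bound.
\end{proof}

\begin{remark}
Theorem~\ref{thm:run} does not use strong convexity. For convex costs on a set of diameter $\varrho$, it gives the error $O(\varrho\sqrt{\Gamma/T})$. Dropping $\Omega$ and rescaling $X$ in the hard instance gives the matching lower bound. The same constant $\Gamma$ thus governs the convex case.
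\end{remark}

\subsection{Methods that exchange blocks}
Say that a coordinate is \emph{known} to an agent once it has been nonzero in one of its answers or received messages. A method is \emph{block-supported} if each message is a vector supported on one block, the queries and messages of an agent use only coordinates known to it, and the output uses only coordinates known to some agent. On the set $X$ above, the Euclidean Distributed Block Proximal Method started at zero is block-supported, for all stepsizes, weights and probabilities.

\begin{proposition}\label{prop:span}
Let $G_i=G$ for all $i$, let all in-degrees be at most $d$, and let $T\ge B$ and $b\ge12(d+1)T/B$. There is a problem satisfying Assumption~\ref{as:problem}, with exact subgradients, on which every block-supported method has
\[
f(\hat x)-f^\star\ge\frac{BG^2}{768\,(d+1)\,mT}.
\]
\end{proposition}
\begin{proof}
Use the same construction with $\theta_i=L_i=n_0=1$ and $M=\lceil2(d+1)T/B\rceil+3\le6(d+1)T/B$. Let $t_k$ be the first round in which an answer is nonzero at some level $\ge k$.

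For $k\ge1$, consider a query point $y$ that defines $t_{k+1}$. It is nonzero and vanishes above level $k$, so some $c\in A$ has value at most $\gamma(M-k-1)\|y\|$. Every column in which $y$ vanishes at level $k$ has a strictly larger value, so there are fewer than $C/2$ such columns. The agent therefore knows coordinates of level $k$ in more than $B/2$ blocks. It learns coordinates in at most $d+1$ blocks per round, which gives $t_{k+1}-t_k>B/(2(d+1))$.

Hence level $M-1$ is never reached, and $f(\hat x)\ge0$. By~\eqref{eq:value}, $\kappa\ge G/(8\sqrt M)$, so $f^\star\le-G^2/(128\,mM)$.
\end{proof}

\section{Examples}
We evaluate $\Gamma$ when $G_i=G$ and $\beta_i=\beta$ for all $i$. For exact subgradients, $\beta=B$. A single agent has $\Gamma=(\beta+1)G^2$.

\emph{Vertex-transitive graphs.} Averaging a maximizer of~\eqref{eq:Gamma} over the automorphisms keeps it feasible and does not lower the objective. So $\tau$ and $\psi$ can be taken constant, and $\Gamma/G^2$ is the solution $\tau$ of $\sum_i(\tau-d_{ij})_+=\beta$. This gives the following orders.
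\begin{center}
\begin{tabular}{ll}
\hline
Graph & Order of $\Gamma/G^2$\\
\hline
Complete graph & $1+\beta/N$\\
Torus of fixed dimension $k$, equal sides & $\beta^{1/(k+1)}+\beta/N$\\
Ring, directed or undirected & $\sqrt\beta+\beta/N$\\
\hline
\end{tabular}
\end{center}
On a ring with $N\ge\sqrt B$ and exact subgradients, Proposition~\ref{prop:span} shows that block-supported methods lose a factor of order at least $\sqrt B$. The table also applies when $B=1$. In high dimension, noise alone keeps the network in the leading term of a nonsmooth problem.

\emph{Undirected graphs.} Here $\psi_j-\psi_i\le d_{ij}$, so summing the constraints over $j$ gives $\sum_{i,j}(\tau_i-2d_{ij})_+\le N\beta$. For each $i$ and $s\le N$, at least $s$ agents $j$ have $d_{ij}\le s$. By convexity, the mean $\bar\tau$ of the $\tau_i$ satisfies $\sum_{s=1}^N(\bar\tau-2s)_+\le\beta$. Therefore $\Gamma/G^2\le\bar\tau=O(\sqrt\beta+\beta/N)$, and the ring is the worst case up to a constant.

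\emph{A directed graph without speed-up.} Take $N/2$ workers and a directed path of $N/2$ relays. Every worker sends to the first relay, and the last relay sends to every worker. Put $\psi=0$ and $\tau=\min(N/2,\beta)$ at the workers. Put $\psi=N/2+1-k$ and $\tau=0$ at relay $k$. The potential $\psi$ drops by at most $1$ along each arc, and the only positive terms in~\eqref{eq:Gamma} are those with $i=j$. The point is thus feasible, and $\Gamma\ge\frac14\min(N/2,\beta)G^2$. For $N\ge2\beta$, the whole network is no faster than one agent, up to a constant. A directed ring with the same number of agents and a comparable diameter gains a factor of order $\sqrt\beta$.

\section{Conclusions}
The minimax rate of nonsmooth stochastic optimization with block oracles has been determined, up to an absolute factor, on every strongly connected directed graph. One convex program gives both the hard instance and the weights of an optimal method, and one-block messages achieve the same order as unlimited ones. The result concerns long horizons, large blocks, Euclidean geometry, and synchronous agents that know the graph and share a seed. The exact length of the transient, and the rate when agents fall silent at random as in~\cite{FN1}, remain open.

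\end{document}
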